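\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{The outer loop of the parallel Howard's algorithm:\\ a sharp mesh exponent for the upwind scheme with grid-aligned interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Festa's parallel Howard's algorithm solves a discrete Bellman equation by alternating exact solves on subdomains with an exact solve on their interface. We ask how the number of these outer iterations grows as the mesh size $h$ tends to zero, when no controllability is assumed. The contraction estimate gives $O(h^{-1})$. We consider periodic, discounted, first order minimization problems, the upwind scheme, a fixed number of grid-aligned interfaces, and an initial guess above the solution. If the dynamics has $k$ bounded derivatives and the cost is Lipschitz, any fixed tolerance is reached within $h^{-1/(k+2)-o(1)}$ iterations, in every dimension. In dimension two or more, this exponent is attained by a single uncontrolled vector field. The worst case is thus $h^{-1/3}$, up to logarithms, for Lipschitz dynamics, and the count is subpolynomial for smooth dynamics. The upper bound extends to exit problems with nonnegative running cost, zero exit cost and an outward pointing condition. It can fail for oblique interfaces, for initial guesses below the solution, and for max-min problems.
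\end{abstract}

\section{Introduction}

Howard's algorithm \cite{B57,H60} solves a discrete Bellman equation by alternating the evaluation and the improvement of a policy, and on a fixed grid it converges superlinearly \cite{BMZ}. Each evaluation is a linear system as large as the grid. To avoid such systems, Festa \cite{F} divides the grid into subdomains separated by an interface. His \emph{parallel Howard's algorithm} (PHA) solves the equation in all the subdomains at once, then solves it on the interface, and repeats.

Every outer iteration synchronizes all the threads, so the gain from parallel computing depends on how many are needed. Does their number grow when the grid is refined? If so, at what rate, and which property of the data determines the rate?

We answer these questions for periodic discounted minimization problems, the upwind scheme, interfaces made of a fixed number of coordinate hyperplanes, and an initial guess above the solution. No controllability is assumed. Let $S_h(\delta)$ be the number of outer iterations needed to come within $\delta$ of the discrete solution in the maximum norm. We prove that, for dynamics in $W^{k,\infty}$ and a Lipschitz running cost,
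\begin{equation}\label{law}
\limsup_{h\to0}\frac{\log (1+S_h(\delta))}{\log(1/h)}\le\frac1{k+2}\qquad\text{for every }\delta>0
\end{equation}
(Theorem \ref{t:upper}). In each dimension $d\ge2$, equality holds for some problem and all small $\delta$ (Theorem \ref{t:lower}).

The geometry of the characteristics alone suggests a different exponent. A characteristic can oscillate about the interface with period $\tau$ and amplitude $\tau^{k+1}$. The grid resolves this as long as $\tau^{k+1}\ge h$, which would give $1/(k+1)$. However, numerical diffusion across the interface produces a displacement of order $(h\tau^k)^{1/2}$ in unit time, and this exceeds the amplitude once $\tau^{k+2}<h$. Diffusion along the interface has an adverse effect: it makes the normal velocity of a discrete trajectory rough, however smooth the data are. The main part of the proof shows that this second effect costs less than any power of $1/h$.

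Domain decomposition for Bellman equations goes back to Sun \cite{S93} and to Camilli, Falcone, Lanucara and Seghini \cite{CFLS}; see also \cite{ZZ}. The methods of \cite{CCFP,F2} reduce communication by adapting the subdomains to the optimal flow. For eikonal solvers, it is a familiar principle that the iteration count reflects how often the characteristics turn or change cell \cite{Z05,CV}. Mesh-explicit bounds are known for nonoverlapping preconditioners in the second order case \cite{Sm}. For first order equations, mesh dependence has been studied for Howard's algorithm without decomposition \cite{TTZ,CK}, and the sufficient number of iterations in \cite{CK} is of order $h^{-1}\log(1/h)$. For the outer loop of the PHA without controllability, the best bound we know of is the contraction estimate $S_h(\delta)=O(h^{-1}\log(1/\delta))$.

Our proofs use the Markov chain associated with the scheme \cite{KD}, which also underlies the error analysis of Delarue and Lagouti\`ere \cite{DL}. We borrow the linearization of such chains from Kurtz \cite{K78}. From Rice's formula \cite{AW} we borrow the idea of counting crossings as a speed times a probability density. What has to be supplied is a density bound close to the scale of one cell, for a chain whose noise depends on the state and may be arbitrarily degenerate.

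Section \ref{s:alg} recalls the algorithm and relates its iterations to the visits of the chain to the interface. Section \ref{s:cross} counts these visits and proves the upper bound. Section \ref{s:worst} gives the worst case. Section \ref{s:ext} treats exit problems, oblique interfaces and max-min problems.

\section{The parallel algorithm and its Markov chain}\label{s:alg}

On $\T^d=\R^d/\Z^d$, with discount rate $\lambda>0$, consider the value function
\[
v(x)=\inf_{a(\cdot)}\int_0^\infty e^{-\lambda t}\,l(y_t,a_t)\,dt,\qquad \dot y_t=f(y_t,a_t),\quad y_0=x,
\]
where the infimum is over measurable controls with values in $\cA$. We assume the following.
\begin{itemize}
\item[\bf(H1)] \emph{Data.} The set $\cA$ is a compact metric space. The functions $f$ and $l$ are continuous, bounded by $M$, and $L$-Lipschitz in $x$.
\item[\bf(H2)] \emph{Regularity.} For some integer $k\ge1$, the fields $f(\cdot,a)$ are bounded in $W^{k,\infty}$ uniformly in $a$. For $k=1$ this follows from (H1).
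\end{itemize}
Then $v$ is the viscosity solution of $\lambda v=\min_a\{l+f\cdot Dv\}$, see \cite{BCD}.

Let $1/h\ge4$ be an integer. Throughout, $e$ ranges over the $2d$ vectors $\pm e_1,\dots,\pm e_d$, and $f_e=\max\{f\cdot e,0\}$. The upwind scheme on $h\Z^d/\Z^d$ is
\begin{equation}\label{scheme}
\lambda V(x)=\min_{a\in\cA}\Big\{l(x,a)+\frac1h\sum_e f_e(x,a)\big(V(x+he)-V(x)\big)\Big\}.
\end{equation}
It can be rearranged as the fixed point equation of a monotone contraction. Hence it has a unique solution $V^*$, with $\|V^*\|_\infty\le M/\lambda$. Likewise, any subset of the equations has a unique solution when the other unknowns are frozen.

Let $\cJ$ be the set of interface nodes. The subdomains are the connected components of its complement. The PHA is recalled in Table \ref{tab}. We count outer iterations only, and regard the inner problems as solved exactly, as Howard's algorithm does in finitely many steps when $\cA$ is finite. We put
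\[
S_h(\delta)=\min\{s:\ \|V^s-V^*\|_\infty\le\delta\}.
\]

\begin{table}[ht]
\hrule\smallskip
\centerline{\sc Parallel Howard's Algorithm (PHA)}
\smallskip\hrule\medskip
Given $V^0$, for $s=1,2,\dots$:
\begin{enumerate}
\item \emph{Parallel step.} Solve \eqref{scheme} in every subdomain, with the values $V^{s-1}$ on $\cJ$. This defines $V^s$ outside $\cJ$.
\item \emph{Sequential step.} Solve \eqref{scheme} on $\cJ$, with the values $V^s$ outside $\cJ$. This defines $V^s$ on $\cJ$.
\end{enumerate}
\hrule
\caption{The outer loop of the algorithm of \cite{F}.}\label{tab}
\end{table}

Our last two hypotheses concern the way the algorithm is run.
\begin{itemize}
\item[\bf(H3)] \emph{Aligned interface.} The set $\cJ$ consists of the nodes on $N_c$ hyperplanes of the form $\{x_i=b\}$ with $b\in h\Z$. We call them \emph{cuts}.
\item[\bf(H4)] \emph{Start from above.} $V^*\le V^0\le M/\lambda$. The constant $M/\lambda$ is always allowed.
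\end{itemize}
Constants $C,c>0$ may depend on $d,\lambda,M,L,k,N_c$, on the bound in (H2), and on the exponents $\gamma,\eta$ introduced below. They never depend on $h$, on the starting point or on the control.

Given a control $a_t$, deterministic or in feedback form, let $X_t$ be the chain that starts at a node $x$ and jumps by $he$ at rate $f_e(X_{t-},a_t)/h$. Its total jump rate is at most $dM/h$. An \emph{entrance} is a jump from outside $\cJ$ into $\cJ$. Let $\cN_t$ be the number of entrances up to time $t$, and let $T_s\le\infty$ be the time of the $s$-th entrance.

\begin{proposition}\label{p:rep}
Assume (H1). For any set $\cJ$, any $V^0$ and any $s\ge1$,
\begin{equation}\label{rep}
V^s(x)=\min_{a}\E\Big[\int_0^{T_s}e^{-\lambda t}\,l(X_t,a_t)\,dt+e^{-\lambda T_s}V^0(X_{T_s})\Big].
\end{equation}
\end{proposition}

\begin{proof}
Put $\chi(x,e)=1$ if $x\notin\cJ$ and $x+he\in\cJ$, and $\chi(x,e)=0$ otherwise. The two steps of the algorithm say that, at every node,
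\[
\lambda V^s(x)=\min_{a}\Big\{l(x,a)+\frac1h\sum_e f_e(x,a)\big(V^{s-\chi(x,e)}(x+he)-V^s(x)\big)\Big\}.
\]
Apply Dynkin's formula to $e^{-\lambda t}V^{s-\cN_t}(X_t)$, stopped at $T_s$. It shows that $V^s(x)$ is at most the expectation in \eqref{rep} for every control. Equality holds for the feedback, depending on $X$ and $\cN$, that attains the minimum above.
\end{proof}

Since $V^*$ is a fixed point of the algorithm, \eqref{rep} shows that $V^0\ge V^*$ implies $V^s\ge V^*$. Since $T_s$ is at least the time of the $s$-th jump, it also gives the contraction estimate
\begin{equation}\label{contr}
\|V^s-V^*\|_\infty\le\Big(1+\frac{\lambda h}{dM}\Big)^{-s}\|V^0-V^*\|_\infty .
\end{equation}

\begin{example}[A tolerance is necessary]
Take a single control, $l=0$ and $\lambda=1$, so that $V^*=0$. Suppose that $x\in\cJ$, $x+he\notin\cJ$, $f(x)=he$ and $f(x+he)=-he$. Then $V^s(x)=4^{-s}V^0(x)$, whatever happens at the other nodes. So the outer loop need not terminate, nor converge superlinearly. In particular, the finite termination stated in Proposition 3 of the arXiv version of \cite{F} does not hold in general for the upwind scheme. The reason is that a repeated policy need not produce a repeated iterate.
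\end{example}

We shall need two standard approximation facts. In them, and in the next section, paths are lifted to $\R^d$.

\begin{proposition}\label{p:approx}
Assume (H1).
\begin{enumerate}
\item[(i)] Let the chain $X$ and the trajectory $y$ start at the same node and use the same, possibly random, control. Then
\[
\E\sup_{t'\le t}|X_{t'}-y_{t'}|\le C\sqrt{ht}\,e^{Lt}.
\]
\item[(ii)] Let $a$ be a deterministic control with trajectory $y$, and let $0<\eps\le1$. There is a control $\tilde a$, with at most $d+2$ constant pieces in each interval $[n\eps,(n+1)\eps)$, whose trajectory $\tilde y$ satisfies, for all $t$,
\[
|\tilde y_t-y_t|\le C\eps(1+t)e^{Lt},\qquad
\Big|\int_0^te^{-\lambda t'}\big(l(y_{t'},\tilde a_{t'})-l(y_{t'},a_{t'})\big)dt'\Big|\le C\eps .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The process $X_t-x-\int_0^tf(X,a)$ is a martingale with second moment at most $dMht$. Apply the inequalities of Doob and Gronwall.

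(ii) The average of $(f,l)(y_{n\eps},a_t)$ over the $n$-th interval lies in the convex hull of the compact set $(f,l)(y_{n\eps},\cA)\subset\R^{d+1}$. By Carath\'eodory's theorem, some control $\tilde a$ with $d+2$ constant pieces has the same average. Therefore
\[
\Big|\int_0^t\big((f,l)(y,\tilde a)-(f,l)(y,a)\big)\Big|\le C\eps(1+t).
\]
Gronwall's inequality gives the first bound, and an integration by parts gives the second.
\end{proof}

\section{Interface crossings and convergence}\label{s:cross}

By Proposition \ref{p:rep}, it is enough to find a nearly optimal control with few entrances. By Proposition \ref{p:approx}, we may look for it among deterministic piecewise constant controls.

For such a control we construct the chain as follows. Let $\Pi_e$ be independent Poisson point processes on $(0,\infty)^2$, with intensity $dt\,du/h$. A point $(t,u)$ of $\Pi_e$ moves $X$ by $he$ if $u\le f_e(X_{t-},a_t)$.

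Fix a hyperplane $\{x_i=b\}$ of $\R^d$, with $b\in h\Z$. A \emph{departure} is a jump in a direction $\pm e_i$ from a node of this hyperplane. Given a threshold $\omega$, we call the departure \emph{slow} if $|f_i(X_{t-},a_t)|\le\omega$, and \emph{fast} otherwise. Slow departures will be limited by numerical diffusion, and fast ones by the regularity of $f$.

\subsection{Slow departures}

\begin{proposition}\label{p:slow}
Assume (H1), and let $\omega\ge h$. For a deterministic piecewise constant control, the expected number of slow departures during $[0,1]$ is at most
\[
C\sqrt{\omega/h}\,\log(2+\omega/h).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a reference path.} Call \emph{low} the points of $\Pi_{\pm e_i}$ with $u\le\omega$. Every slow departure is caused by a low point. Let $\cH$ be the $\sigma$-field generated by all the points that are not low.

Define a path $\tilde X$ from $x$ in which the low points are replaced by their mean effect. A point of $\Pi_e$ that is not low moves $\tilde X$ by $he$ if $u\le f_e(\tilde X_{t-},a_t)$. Between these jumps, $\tilde X$ has velocity $(g_+-g_-)e_i$, where
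\[
g_\pm(t)=\min\{\omega,\ f_{\pm e_i}(\tilde X_{t-},a_t)\},\qquad g_++g_-\le\omega .
\]
This path is adapted and $\cH$-measurable. Let $Z$ be the lattice path from $x$ that moves by $he$ at every point of $\Pi_e$, low or not, with $u\le f_e(\tilde X_{t-},a_t)$. Then $Z-\tilde X$ is a martingale, and $\E|Z_t-\tilde X_t|^2\le h\omega$ for $t\le1$.

Call a point \emph{discordant} if it moves exactly one of $X$ and $Z$. Let $\nu_t$ be the number of discordant points up to time $t$. Since $|X_t-Z_t|\le h\nu_t$,
\[
h\,\E\nu_t\le2dL\int_0^t\E|X_{t'}-\tilde X_{t'}|\,dt'\le2dL\int_0^t\big(h\,\E\nu_{t'}+\sqrt{h\omega}\big)dt' .
\]
Gronwall's inequality gives
\begin{equation}\label{disc}
\E\nu_1\le C\sqrt{\omega/h}.
\end{equation}

\emph{Step 2: the path $Z$ spreads out.} Let $\cH_t$ be generated by $\cH$ and the low points up to time $t$. The low points are independent of $\cH$, so they are still Poisson in this filtration. Put $\mu_t=h^{-1}\int_0^t(g_++g_-)$. This function is $\cH$-measurable, and $\mu_1\le\omega/h$.

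Let $\kappa\le1$ be a stopping time of $(\cH_t)$. Given $\cH_\kappa$, and for $t>\kappa$, the variable $Z_{t,i}/h$ is a known integer plus a difference $D$ of two independent Poisson variables. Their means add up to $\mu=\mu_t-\mu_\kappa$. The characteristic function of $D$ has modulus $e^{-\mu(1-\cos\zeta)}$, so Fourier inversion gives, for every $n$,
\[
\PP(D=n)\le\frac{C}{\sqrt{1+\mu}},\qquad|\PP(D=n+1)-\PP(D=n)|\le\frac C{1+\mu}.
\]
For $\beta\in h\Z$, let $N(\kappa,\beta)$ be the number of jumps of $Z$ in $(\kappa,1]$ that are caused by low points and start from $\{x_i=b-\beta\}$. Then
\[
\E[N(\kappa,\beta)\mid\cH_\kappa]=\int_\kappa^1\PP(Z_{t,i}=b-\beta\mid\cH_\kappa)\,d\mu_t .
\]
Consequently, for all $\beta,\beta'\in h\Z$ with $|\beta-\beta'|\le h$,
\begin{equation}\label{green}
\E N(0,0)\le C\sqrt{\omega/h},\qquad
\E[N(\kappa,\beta)-N(\kappa,\beta')\mid\cH_\kappa]\le C\log(2+\omega/h).
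\end{equation}

\emph{Step 3: return to $X$.} Let $\kappa_1<\kappa_2<\dots$ be the times of the discordant points. They are stopping times of $(\cH_t)$. Let $\beta_n=X_{\kappa_n,i}-Z_{\kappa_n,i}$, and put $\kappa_0=\beta_0=0$. A slow departure in $(\kappa_n,\kappa_{n+1})$ is a jump of $Z$ from $\{x_i=b-\beta_n\}$ caused by a low point. Summing over $n$ and rearranging, we find that the number of slow departures is at most
\[
\nu_1+N(0,0)+\sum_{n\ge1}\one_{\{\kappa_n\le1\}}\big(N(\kappa_n,\beta_n)-N(\kappa_n,\beta_{n-1})\big).
\]
The sum is absolutely dominated by twice the square of the number of points in $(0,1]\times(0,M]$, so expectations can be taken term by term. Since $|\beta_n-\beta_{n-1}|\le h$, the result follows from \eqref{disc} and \eqref{green}.
\end{proof}

\subsection{Fast departures}

From now on we put
\[
\tau=h^{1/(k+2)}.
\]
We shall use the following elementary bound. If $z$ is monotone on an interval and varies there by at most $R$, then
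\begin{equation}\label{mono}
\int\frac{|z'|}{|z|+h}\,dt\le2\log(1+R/h).
\end{equation}
The next lemma will compare the fluctuation of the normal velocity with that of the normal position.

\begin{lemma}\label{l:log}
Let $k\ge2$. Let $p:[0,\tau]\to\R^d$ satisfy $\|p\|_{W^{k,\infty}}\le C$ and $|p|\ge c$. Let $Q_t$ be a continuous nondecreasing family of symmetric matrices with $h^2I\le Q_t\le ChI$. Then
\[
\int_0^\tau\frac{|Q_t^{1/2}p'(t)|}{|Q_t^{1/2}p(t)|}\,dt\le C'\log^2(1/h),
\]
where $C'$ depends only on $C,c,d,k$.
\end{lemma}

\begin{proof}
Divide $[0,\tau]$ into $O(\log(1/h))$ intervals on which $\det Q_t$ at most doubles. On such an interval $[t_0,t_1]$, the eigenvalues of $Q_{t_0}^{-1/2}Q_tQ_{t_0}^{-1/2}$ are at least $1$ and have product at most $2$. Hence $Q_{t_0}\le Q_t\le2Q_{t_0}$, and the integrand is at most $\sqrt2\,|w'|/|w|$, where $w=Q_{t_0}^{1/2}p$.

We have $|w|\ge ch$ and $\|w\|_{W^{k,\infty}}=O(\sqrt h)$. Since $k\ge2$, we also have $\tau^k\le\sqrt h$. The Taylor polynomial $P$ of $w$ of degree $k-1$ therefore satisfies $|w-P|=O(h)$ and $|w'-P'|=O(h/\tau)$. It follows that
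\[
\frac{|w'|}{|w|}=O\Big(\frac1\tau+\sum_{n=1}^d\frac{|P_n'|}{|P_n|+h}\Big).
\]
Each $P_n$ is bounded and has at most $k$ intervals of monotonicity. By \eqref{mono}, the integral over $[t_0,t_1]$ is $O(\log(1/h))$.
\end{proof}

We also use two classical inequalities. The first is Bernstein's inequality \cite[Lemma 2.1]{vdG}. If a real square integrable martingale $N$ starts at $0$ and has jumps bounded by $\beta$, then
\begin{equation}\label{bern}
\PP\Big(\sup_{t\le\tau}|N_t|\ge r,\ \langle N\rangle_\tau\le w^2\Big)\le2\exp\Big(-\frac{r^2}{2(w^2+\beta r)}\Big),
\end{equation}
where $\langle N\rangle$ is the predictable quadratic variation. For $r=\Lambda(w+\beta)$ with $\Lambda\ge1$, the right side is at most $2e^{-\Lambda/4}$. The second is Esseen's inequality \cite{E66}. If a real random variable $\xi$ has characteristic function $\varphi$, then
\begin{equation}\label{ess}
\sup_{w\in\R}\PP(|\xi-w|\le r)\le Cr\int_{-1/r}^{1/r}|\varphi(\zeta)|\,d\zeta .
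\end{equation}

\begin{proposition}\label{p:fast}
Assume (H1) and (H2). There is a constant $C_0\ge1$ with the following property. For $\omega=C_0\tau^k$, any constant control and any $\eta>0$, the expected number of fast departures during $[0,\tau]$ is at most $Ch^{-\eta}$. If $k=1$, one can take $\eta=0$.
\end{proposition}

\begin{proof}
We omit the control from the notation. We may assume that $h$ is small, because the expected number of all jumps is at most $dM/h$.

Let first $k=1$. Except with probability $e^{-c\tau/h}$, the chain makes at most $2dM\tau/h$ jumps, and then $|f_i(X_t)-f_i(x)|\le2dML\tau$ throughout. Take $C_0\ge4dML$. If $|f_i(x)|\le2dML\tau$, no departure is fast. Otherwise $f_i(X_t)$ keeps its sign, and there is at most one departure. The exceptional event contributes $o(1)$, by the Cauchy--Schwarz inequality.

Let now $k\ge2$. Fix an integer $m\ge1$ with $2^{-m-1}<\eta$, and put
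\[
\Lambda=\log^2(1/h),\qquad r_j=\Lambda^4h^{1-2^{-j-1}}\quad(0\le j\le m).
\]
We write $\lesssim$ for an inequality up to a factor $C\Lambda^C$, where $C$ may depend on $m$. We call an event \emph{negligible} if its probability is $O(h^2)$.

\emph{Step 1: dividing the noise into layers.} The jump rates depend on the noise itself. To remove this dependence we reveal the Poisson points in layers, each of which predicts the chain better than the previous one. For nonnegative predictable thresholds $\theta=(\theta_e(t))$, define the martingale
\[
\cM[\theta]_t=\sum_e e\Big(h\,\Pi_e\{(t',u):t'\le t,\ u\le\theta_e(t')\}-\int_0^t\theta_e\Big).
\]
With $\theta^X_e(t)=f_e(X_{t-})$, we have $X_t=x+\int_0^tf(X)+\cM[\theta^X]_t$. Starting from $\theta^0=0$, define
\[
Y^j_t=x+\int_0^tf(Y^j)+\cM[\theta^j]_t,\qquad
\theta^{j+1}_e(t)=\max\big\{\theta^j_e(t),\ f_e(Y^j_{t-})-Lr_j\big\}.
\]
Thus $Y^0=y$ is the deterministic trajectory, and $0\le\theta^j\le\theta^{j+1}\le M$. We claim that, outside a negligible event,
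\begin{equation}\label{pred}
\theta^j\le\theta^X\quad\text{and}\quad|X-Y^j|\le r_j\quad\text{on }[0,\tau],\qquad0\le j\le m.
\end{equation}
For $j=0$, \eqref{bern} and Gronwall's inequality give $|X-y|\le C\Lambda\sqrt h\le r_0$. On the event where \eqref{pred} holds for $j$, we have $0\le\theta^X-\theta^{j+1}\le2Lr_j$. On this event, each coordinate of $\cM[\theta^X]-\cM[\theta^{j+1}]$ has predictable quadratic variation at most $Chr_j$. Its jumps are at most $h$. The same two inequalities then give, outside a further negligible event,
\[
|X-Y^{j+1}|\le C\Lambda\sqrt{hr_j}\le r_{j+1}.
\]
This proves \eqref{pred}.

The $j$-th \emph{layer} consists of the points of the processes $\Pi_e$ with $t\le\tau$ and $\theta_e^{j-1}(t)<u\le\theta_e^j(t)$. Let $\cG_j$ be generated by the first $j$ layers, with $\cG_0$ trivial. Then $Y^j$ and $\theta^{j+1}$ are $\cG_j$-measurable.

Given $\cG_{j-1}$, the points above $\theta^{j-1}$ are Poisson with intensity $dt\,du/h$. This is clear for $j=1$. If it holds for $j$, the $\cG_{j-1}$-measurable threshold $\theta^j$ splits these points into two conditionally independent Poisson processes, so it holds for $j+1$. In particular, given $\cG_{j-1}$, the $j$-th layer is a Poisson process with known intensity.

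\emph{Step 2: linearization.} Let $\dot\Phi_t=Df(y_t)\Phi_t$ with $\Phi_0=I$, and put
\[
W^j_t=\int_0^t\Phi_{t'}^{-1}\,d\big(\cM[\theta^j]-\cM[\theta^{j-1}]\big)_{t'} .
\]
The process $\Delta_t=\Phi_t\sum_{j=1}^mW^j_t$ solves $\Delta_t=\int_0^tDf(y)\Delta+\cM[\theta^m]_t$. Under \eqref{pred}, $Y^m-y$ solves the same equation up to an error $O(r_0^2)$, because $f\in W^{2,\infty}$. Since $r_0^2=\Lambda^8h\le r_m$, we obtain
\[
X=y+\Delta+O(r_m),\qquad f(X)=f(y)+Df(y)\Delta+O(r_m).
\]
Put $z(t)=y_{t,i}-b$ and $p(t)=\Phi_t^{\top}e_i$. The $i$-th components of these identities read
\begin{equation}\label{lin}
\begin{aligned}
X_{t,i}-b&=z(t)+\sum_{j=1}^m p(t)\cdot W^j_t+O(r_m),\\
f_i(X_t)&=z'(t)+\sum_{j=1}^m p'(t)\cdot W^j_t+O(r_m).
\end{aligned}
\end{equation}
By (H2), $z'$ and $p$ are bounded in $W^{k,\infty}$, and $|p|\ge c$. Add $h^2I$ to the conditional covariance of $W^j_t$ given $\cG_{j-1}$, to get
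\[
Q^j_t=h^2I+h\int_0^t\sum_e(\theta_e^j-\theta_e^{j-1})(t')\,(\Phi_{t'}^{-1}e)(\Phi_{t'}^{-1}e)^{\top}dt' .
\]
Define
\[
\sigma_j(t)=|(Q_t^j)^{1/2}p(t)|,\qquad\rho_j(t)=|(Q_t^j)^{1/2}p'(t)|.
\]
These quantities are $\cG_{j-1}$-measurable, and $ch\le\sigma_j\le C\sqrt h$. Lemma \ref{l:log} applies to every realization and gives
\begin{equation}\label{ratio}
\int_0^\tau\frac{\rho_j(t)}{\sigma_j(t)}\,dt\lesssim1 .
\end{equation}

\emph{Step 3: a density bound.} Fix $t$, and write $\xi_j=p(t)\cdot W^j_t$. Given $\cG_{j-1}$, this is a compensated Poisson integral of a function bounded by $Ch$. Its conditional variance is $\sigma_j^2-h^2|p|^2$. Apply \eqref{bern} under the conditional law. Outside a negligible event,
\begin{equation}\label{size}
|\xi_j|\le C\Lambda\sigma_j,\qquad|p'(t)\cdot W^j_t|\le C\Lambda\rho_j\qquad(1\le j\le m).
\end{equation}
Let $B_j\in\cG_j$ be the event that the first inequality holds for the index $j$.

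Since $1-\cos\alpha\ge\alpha^2/4$ for $|\alpha|\le1$, the conditional characteristic function of $\xi_j$ has modulus at most $\exp(-\zeta^2(\sigma_j^2-h^2|p|^2)/4)$ for $|\zeta|\le c/h$. We use \eqref{ess} when the variance exceeds $h^2$, and the trivial bound otherwise. This gives
\begin{equation}\label{one}
\sup_{w\in\R}\PP(|\xi_j-w|\le r\mid\cG_{j-1})\le Cr/\sigma_j\qquad(r\ge h).
\end{equation}

We now show that the later layers cannot undo this spreading. Put $U_q=z(t)+\xi_1+\dots+\xi_q$. We claim that, for $1\le j\le q\le m$ and $r\ge h$,
\begin{equation}\label{many}
\PP\big(\{|U_q|\le r\}\cap B_{j+1}\cap\dots\cap B_q\mid\cG_{j-1}\big)\lesssim r/\sigma_j .
\end{equation}
For $q=j$ this is \eqref{one}. For $q>j$, split the event according to the dyadic range $\varsigma\le\sigma_q<2\varsigma$; there are $O(\log(1/h))$ such ranges. Within one range, the event implies $|U_{q-1}|\le r+C\Lambda\varsigma$. Given $\cG_{q-1}$, the further condition $|U_q|\le r$ has probability at most $\min\{1,Cr/\varsigma\}$, by \eqref{one}. By induction on $q$, the range contributes
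\[
\lesssim\frac{r+C\Lambda\varsigma}{\sigma_j}\,\min\{1,Cr/\varsigma\}\lesssim\frac r{\sigma_j}.
\]
This proves \eqref{many}.

Let $A_t=\{|U_m|\le Cr_m\}\cap B_1\cap\dots\cap B_m$, with the constant of \eqref{lin}. Outside a negligible event, $X_{t,i}=b$ implies $A_t$. By \eqref{many},
\begin{equation}\label{dens}
\PP(A_t\mid\cG_{j-1})\lesssim r_m/\sigma_j\qquad(1\le j\le m).
\end{equation}
On $A_t$ we have $|z(t)|+h\lesssim r_m+\sum_j\sigma_j$, while \eqref{dens} gives $\E[\sigma_j\one_{A_t}]\lesssim r_m$. Hence
\begin{equation}\label{dens0}
\PP(A_t)\lesssim\frac{r_m}{|z(t)|+h}.
\end{equation}

\emph{Step 4: counting.} Let $P$ be the Taylor polynomial of $z'$ of degree $k-1$, so that $|z'-P|\le C_1\tau^k$ on $[0,\tau]$ for a constant $C_1\ge1$. Take $C_0=6C_1$. The set $F=\{t:|P(t)|>2C_1\tau^k\}$ has at most $k$ components, and $z$ is monotone on each of them. Outside $F$ we have $|z'|\le\omega/2$.

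By \eqref{lin} and \eqref{size}, outside a negligible event, $|f_i(X_t)|>\omega$ therefore implies
\[
|f_i(X_t)|\lesssim|z'(t)|\one_F(t)+\sum_j\rho_j(t)+r_m .
\]
We estimate the first term with \eqref{dens0}. For the term $\rho_j$, which is $\cG_{j-1}$-measurable, we use \eqref{dens} with the same index $j$. The expected number of fast departures is then
\begin{multline*}
\frac1h\int_0^\tau\E\Big[|f_i(X_t)|\,\one_{\{X_{t,i}=b,\ |f_i(X_t)|>\omega\}}\Big]dt\\
\lesssim\frac{r_m}h\Big(\int_F\frac{|z'|}{|z|+h}\,dt+\sum_{j=1}^m\E\int_0^\tau\frac{\rho_j}{\sigma_j}\,dt+1\Big).
\end{multline*}
The negligible events are absorbed in the last term, since their probabilities are $O(h^2)$ uniformly in $t$. By \eqref{mono} and \eqref{ratio}, the right side is $\lesssim h^{-2^{-m-1}}$. By the choice of $m$, it is at most $Ch^{-\eta}$.
\end{proof}

\subsection{Number of outer iterations}

\begin{theorem}\label{t:upper}
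Assume (H1)--(H4). Fix $\gamma\in(0,1]$ with $\gamma L<\lambda$. Fix $\eta>0$, or $\eta=0$ if $k=1$. There is a constant $C$ such that, for every $\eps\in[\sqrt h,1/2]$,
\[
0\le V^s-V^*\le C\eps^\gamma\qquad\text{whenever}\qquad
s\ge Ch^{-\eta}\Big(h^{-\frac1{k+2}}\log\frac1h+\frac1\eps\Big)\log\frac1\eps .
\]
In particular \eqref{law} holds. For $k=1$ and fixed $\delta$, $S_h(\delta)=O(h^{-1/3}\log(1/h))$.
\end{theorem}

\begin{proof}
We already know that $V^s\ge V^*$. Fix a node $x$.

\emph{A nearly optimal control.} The function $l$ is bounded and Lipschitz in $x$, hence $\gamma$-H\"older. By Proposition \ref{p:approx}(i), Jensen's inequality and $\gamma L<\lambda$, the infinite horizon costs of the chain and of the trajectory with the same control differ in expectation by at most $Ch^{\gamma/2}$. Applying this to the optimal feedback of \eqref{scheme} gives $v(x)\le V^*(x)+Ch^{\gamma/2}$.

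Take a control that is $\eps$-optimal for $v(x)$, and let $\tilde a$ be given by Proposition \ref{p:approx}(ii). Its cost is at most $v(x)+C\eps^\gamma$. Since $\sqrt h\le\eps$, the chain driven by $\tilde a$ has expected infinite horizon cost at most $V^*(x)+C\eps^\gamma$. Put $n=\lceil\lambda^{-1}\log(1/\eps)\rceil$. By \eqref{rep},
\begin{equation}\label{red}
V^s(x)-V^*(x)\le C\eps^\gamma+\frac{2M}\lambda\,\E e^{-\lambda T_s}\le C\eps^\gamma+C\,\PP(\cN_n\ge s).
\end{equation}

\emph{The expected number of entrances.} Consider a time window of length one, with any starting time and node. Each entrance is an arrival on a cut, and two arrivals on the same cut are separated by a departure from it. So there are at most $N_c$ more entrances than departures from the lifts of the cuts.

Except with probability $e^{-c/h}$, the chain stays within distance $2dM$ of its starting node. Thus only a bounded number of lifts matter; the others contribute $O(h^{-1}e^{-c/h})$ to the expectation.

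Take $\omega=C_0\tau^k$, so that $\sqrt{\omega/h}=\sqrt{C_0}/\tau$. For the slow departures, apply Proposition \ref{p:slow} to the whole window. For the fast ones, divide the window into at most $C(\tau^{-1}+\eps^{-1})$ intervals of length at most $\tau$ on which $\tilde a$ is constant, and apply Proposition \ref{p:fast} to each. The expected number of entrances in the window is then at most
\[
K=\Big\lceil Ch^{-\eta}\Big(\frac1\tau\log\frac1h+\frac1\eps\Big)\Big\rceil .
\]

\emph{The tail.} We use Khasminskii's argument. Let $N$ be the number of entrances in a window. Markov's inequality gives $\PP(N\ge2K)\le1/2$, and the strong Markov property gives $\PP(N\ge2Kj)\le2^{-j}$. Hence
\[
\E e^{N/(4K)}\le\sum_{j\ge0}e^{(j+1)/2}\,2^{-j}\le e^3 .
\]
Conditioning on $n$ successive windows, we get
\begin{equation}\label{tail}
\PP(\cN_n\ge s)\le e^{3n-s/(4K)}.
\end{equation}
This is at most $\eps$ when $s\ge4K(3n+\log(1/\eps))$. Together with \eqref{red}, it proves the estimate. For the last two assertions, fix $\eps$ with $C\eps^\gamma\le\delta$ and let $h\to0$.
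\end{proof}

\begin{remark}
If (H2) holds for every $k$, then $S_h(\delta)$ grows more slowly than any power of $1/h$. At the other end, take $k=1$ and $\eps=\sqrt h$. Then $O(h^{-1/2}\log(1/h))$ iterations reduce the error to $O(h^{\gamma/2})$, which is the order of the usual bound on the discretization error.
\end{remark}

\section{Worst-case performance}\label{s:worst}

The exponent of Theorem \ref{t:upper} is already attained by a linear equation with two subdomains.

\begin{theorem}\label{t:lower}
Let $d\ge2$ and $k\ge1$. Take $l=0$, $\lambda=1$, $V^0\equiv1$, and the two cuts $\{x_2=0\}$ and $\{x_2=1/2\}$. There is a field $f\in W^{k,\infty}(\T^d;\R^d)$, independent of $h$ and of the control, such that for all small $h$ with $1/h$ even,
\[
\|V^s-V^*\|_\infty\ge\tfrac12e^{-4}\qquad\text{whenever}\qquad s\le c\,\frac{h^{-1/(k+2)}}{\log^2(1/h)} .
\]
\end{theorem}

\begin{proof}
Let $\psi$ be smooth and $1$-periodic, equal to $0$ near $0$, to $1$ near $1/4$ and to $-1$ near $3/4$. Put $\tau_j=2^{-j}$ and $n_j=\lfloor2^{j-1}/j^2\rfloor$. Since $\sum_{j\ge1} n_j\tau_j<1$, we can choose disjoint intervals $I_j=[\alpha_j,\alpha_j+n_j\tau_j]$ in $(0,1)$. Define
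\[
\Psi(x_1)=\tau_j^{k+1}\psi\Big(\frac{x_1-\alpha_j}{\tau_j}\Big)\ \text{ on }I_j,\qquad\Psi=0\ \text{ elsewhere}.
\]
The pieces are smooth, have disjoint supports and are uniformly bounded in $W^{k+1,\infty}$. So the field $f(x)=e_1+\Psi'(x_1)e_2$ belongs to $W^{k,\infty}$. We have $V^*=0$, and \eqref{rep} gives $V^s(x)=\E e^{-T_s}$.

Let $R$ be a large constant, and let $j$ be the largest index with $\tau_j^{k+2}\ge Rh$. Then $h/\tau_j\to0$ as $h\to0$. Start the chain with $x_2=0$ and with $x_1$ equal to the first grid point of $I_j$, where $\Psi$ vanishes.

The chain visits the columns $\{x_1=\text{const}\}$ in increasing order. In the column $x_1$ it makes a geometric number of vertical jumps, all with the sign of $\Psi'(x_1)$. This number has mean $|\Psi'(x_1)|$ and variance $|\Psi'(x_1)|+|\Psi'(x_1)|^2$, and different columns are independent.

The height on arrival at a column $x_1\in I_j$ is therefore a sum of independent variables. Its mean is a Riemann sum, equal to $\Psi(x_1)+O(h\tau_j^{k-1})$, and its variance is at most $Ch\tau_j^k$. By the choice of $j$,
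\[
h\tau_j^{k-1}\le\tau_j^{k+1}/R,\qquad h\tau_j^k\le\tau_j^{2k+2}/R .
\]
For large $R$, Kolmogorov's maximal inequality shows that, with probability at least $3/4$, all these heights are within $\tau_j^{k+1}/2$ of $\Psi$. In that case the height passes from positive to negative in each of the $n_j$ periods, so the chain makes at least $n_j$ entrances.

The time needed to reach the last column of $I_j$ has mean at most $1$. It is thus at most $4$ with probability at least $3/4$. Hence $\PP(T_s\le4)\ge1/2$ for $s\le n_j$. Finally, $n_j\ge c\,h^{-1/(k+2)}/\log^2(1/h)$.
\end{proof}

\section{Extensions and special cases}\label{s:ext}

We first extend the upper bound to a class of boundary value problems. We then show that it can fail without (H3), without (H4), or with a second player.

\subsection{Exit and target problems}

Let $\Omega$ be a proper open subset of $\T^d$, for instance a rescaled bounded domain or the complement of a target. We impose \eqref{scheme} at the nodes of $\Omega$, and set $V^*$ and all the iterates equal to zero at the other nodes. We use an outward pointing condition, which concerns the boundary only.
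\begin{itemize}
\item[\bf(H5)] There are $c_0,t_0>0$ such that, from every point of $\partial\Omega$, some constant control gives a trajectory with $\operatorname{dist}(y_t,\Omega)\ge c_0t$ for $0\le t\le t_0$.
\end{itemize}

\begin{proposition}
For the exit problem, assume (H1)--(H5) and $l\ge0$. Then $S_h(\delta)=O(h^{-1/(k+2)-\eta})$ for all fixed $\delta,\eta>0$.
\end{proposition}

\begin{proof}
Formula \eqref{rep} holds with the chain also stopped, at zero cost, when it leaves $\Omega$. Let $v\ge0$ be the value function of the continuous exit problem, extended by zero. By (H5) and Gronwall's inequality, a point at small distance $r$ from $\partial\Omega$ can leave $\Omega$ in time $Cr$. So $v\le C\operatorname{dist}(\cdot,\Omega^c)$.

Fix $\delta<\min\{1,t_0\}$ and an integer $n$ with $e^{-\lambda n}\le\delta$. It suffices to reach the error $C\delta$, with $C$ independent of $\delta$. All the terms $o(1)$ below are uniform in $x$ as $h\to0$.

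Let $X$ use the optimal feedback of the scheme, and let $y$ use the same control. Let $\kappa$ be the minimum of $n$ and the exit time of $X$. Dynamic programming gives, for each realization,
\[
v(x)\le\int_0^\kappa e^{-\lambda t}\,l(y_t,a_t)\,dt+e^{-\lambda\kappa}v(y_\kappa).
\]
This remains true if $y$ exits before $\kappa$, because $l$ and $v$ are nonnegative. The last term is at most $C|X_\kappa-y_\kappa|+C\delta$. By Proposition \ref{p:approx}(i), we get $v(x)\le V^*(x)+C\delta+o(1)$.

Next take a $\delta$-optimal control for $v(x)$. If its trajectory exits at a time $t_x\le n$, continue it with the control of (H5). At time $t_x+\delta$ it is then at distance at least $c_0\delta$ from $\Omega$. Apply Proposition \ref{p:approx}(ii), with $\eps\le\delta$ so small that $|\tilde y-y|\le c_0\delta/3$ on $[0,n+1]$. This $\eps$ does not depend on $h$ or $x$.

With probability $1-o(1)$, the chain driven by $\tilde a$ stays within $c_0\delta/3$ of $\tilde y$ on $[0,n+1]$. If $t_x\le n$, it has then left $\Omega$ by time $t_x+\delta$. If $t_x>n$, the cost after time $n$ is at most $C\delta$. Since $l\ge0$, in both cases its expected cost is at most $v(x)+C\delta+o(1)$. Therefore
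\[
0\le V^s(x)-V^*(x)\le C\delta+o(1)+C\,\PP(\cN_n\ge s).
\]
Stopping the chain only removes entrances, so \eqref{tail} completes the proof.
\end{proof}

\subsection{Oblique interfaces}

The chain leaves a cut at rate $|f_i|/h$, which is small when the flow is nearly tangent to the cut. An oblique interface does not have this property.

\begin{example}[A diagonal interface]
Let $d=2$, $f=(1,1)$, $l=0$, $\lambda=1$ and $V^0\equiv1$. With $1/h$ even, let $\cJ$ be the set of nodes with $x_1-x_2\in\{0,1/2\}$ modulo $1$. The iterates depend only on $n=(x_1-x_2)/h$, and \eqref{scheme} becomes
\[
(2+h)V(n)=V(n+1)+V(n-1).
\]
By symmetry, $V^s$ takes a single value $w_s$ on $\cJ$. Let $\beta\in(0,1)$ solve $\beta+1/\beta=2+h$; then $\beta\ge1-\sqrt h$. Comparison with $\beta^nw_{s-1}$ shows that $V^s\ge\beta w_{s-1}$ at the nodes next to $\cJ$. Hence
\[
w_s\ge\frac{2\beta}{2+h}\,w_{s-1}\ge(1-2\sqrt h)\,w_{s-1}.
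\]
So $S_h(1/2)\ge ch^{-1/2}$ for a constant field. This is of larger order than the bound for any Lipschitz field with aligned cuts.
\end{example}

\subsection{Max-min problems and starts from below}

The convergence theorem of \cite{F} treats initial guesses above and below the solution alike. Their speeds can be very different. By \eqref{rep}, a low initial guess rewards the minimizing player for entering the interface as often as possible. In a game, a high initial guess rewards the opponent in the same way.

\begin{example}[Order $1/h$ from both sides]
Replace the minimum in \eqref{scheme} by $\max_{a'}\min_a$, with $a,a'\in[-1,1]$. Take $l=0$, $\lambda=1$, the cuts $\{x_1=0\}$ and $\{x_1=1/2\}$, and
\[
f(x,a,a')=\big(\phi(x_1)\,a+(1-\phi(x_1))\,a'\big)e_1 .
\]
Here $\phi$ is smooth, equal to $1$ near $0$ and to $0$ near $1/2$. Then $V^*=0$.

Near the second cut only the maximizer acts, so the equation at a node implies $(1+h)V(x)\ge V(x\pm he_1)$. Near the first cut the reverse inequality holds. Use these inequalities once in each step of the algorithm. For small $h$, the start $V^0\equiv1$ gives $V^s\ge(1+h)^{-2s}$ on the second cut. The start $V^0\equiv-1$ gives $V^s\le-(1+h)^{-2s}$ on the first. In both cases $S_h(1/2)\ge c/h$.

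With $\phi\equiv1$ there is only one player, and the second conclusion still holds. So the order $1/h$ in \eqref{contr} cannot be improved for Bellman equations started from below.
\end{example}

\section{Conclusions}

For the periodic problems considered here, with the upwind scheme, aligned cuts and a start from above, the worst-case number of outer iterations at a fixed tolerance has the exponent $1/(k+2)$ in every dimension $d\ge2$. It depends only on the regularity of the dynamics. The examples of Section \ref{s:ext} show that aligning the cuts with the grid and starting from above can each save a power of $1/h$.

A logarithmic gap remains between the two bounds for $k=1$, and a subpolynomial gap for $k\ge2$. We have not optimized the dependence on the tolerance or on the number of cuts, and we have not counted the inner Howard iterations. It would also be of interest to know whether $1/2$ is the exact exponent for general polyhedral interfaces.

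\end{document}
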